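# Closing the duality gap with finitely many multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible program that is linear once a parameter is fixed. Suppose that the parameter ranges over a polytope, that the constraint matrix depends continuously on it, and that each of the linear programs has a strictly feasible dual. Ben-Tal, Eiger and Gershovitz showed that partitioning the polytope makes the Lagrangian duality gap arbitrarily small. We give a proof consisting of linear programming duality, one convex combination and one finite subcover. It applies to every sufficiently fine partition of any compact parameter set. A variant avoids linear programming duality as well, and gives a formula for a sufficient partition radius when the matrix is Lipschitz in the parameter.

*Key words:* Global optimization, duality gap, partitioning, partially linear programs, Slater condition.

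## Introduction

Pooling problems and other bilinear models become linear programs when a few of their variables are held fixed. They have the form

$$(\mathrm{PL}_Q)\qquad v=\inf\{c^{\mathrm T}x:\ A(q)x\le b,\ x\ge 0,\ q\in Q\},$$

where $Q\subset\mathbb R^p$ and $A(q)$ is an $m\times n$ matrix. When $q$ is restricted to a nonempty set $S\subset Q$, the Lagrangian dual is

$$(\mathrm{DPL}_S)\qquad d(S)=\sup\{-b^{\mathrm T}y:\ y\ge0,\ A(q)^{\mathrm T}y+c\ge 0\ \ \forall q\in S\}.$$

Vector inequalities, strict or not, are componentwise, and $\inf\emptyset=+\infty$, $\sup\emptyset=-\infty$. We work under two hypotheses:

**(H1)** $Q$ is nonempty and compact, and $A(\cdot)$ is continuous on $Q$.

**(H2)** For each $q\in Q$, some $y\ge0$ satisfies $A(q)^{\mathrm T}y+c>0$.

For a polytope $Q$ these are assumptions (A3) and (A4) of Ben-Tal, Eiger and Gershovitz [1]. Their main result [1, Theorem 2] says that, for such a problem with finite value, the gap $v-\min_i d(Q_i)$ can be brought below any $\varepsilon>0$ by a partition $\{Q_i\}$ of positive radius. They study the dual value on a ball as a function of the ball's radius. Its continuity at zero is obtained from four semicontinuity lemmas and four theorems of parametric optimization, and is then combined with linear programming duality.

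Our proof uses no continuity property of optimal values or of feasible sets. To certify that $d(S)>\alpha$, a single multiplier is enough, and a multiplier that is strictly feasible at one point is feasible at all nearby points. In Section 1 we fix $\alpha<v$ and find such a multiplier at each point. In Section 2 we select finitely many of them, which proves the theorem. Section 3 is not needed for that proof. It shows how to do without linear programming duality, and how fine a partition suffices.

Several later works extend the result of [1]. A version for partially convex programs was announced in [10]. Dür and Horst [7] treat general nonconvex and partly convex programs, and Dür [6] studies the convergence of the resulting branch and bound methods. Thoai [12] again relies on parametric optimization. Tuy [13] treats partly convex and partly linear programs by minimax and limiting arguments, and corrects some earlier claims. These papers develop convergence theory for wider classes of problems, and the proof below needs none of it. Their full texts were not at hand, so this is a comparison of methods rather than a line-by-line one.

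The devices we use are standard, and the closest argument we know comes from robust optimization. Kedad-Sidhoum, Medvedev and Meunier [8, Theorem 2.1], correcting Bertsimas and Caramanis [2], use a finite subcover to show that piecewise constant decisions are asymptotically optimal. They assume that near-optimal decisions can be chosen to remain feasible locally; see [11] for conditions based on strict feasibility. Strict feasibility and compactness are also combined by Bliman [4] for parameter-dependent matrix inequalities. Our contribution is to observe that this covering argument, applied to the multipliers, replaces all of the parametric analysis in [1].

## 1. Finding a strictly feasible multiplier

The only result from optimization that we quote is the duality theorem of linear programming [3, Section 4.3]: *if some $y\ge0$ satisfies $A^{\mathrm T}y+c\ge0$, then*

$$\sup\{-b^{\mathrm T}y:\ y\ge0,\ A^{\mathrm T}y+c\ge0\}=\inf\{c^{\mathrm T}x:\ x\ge0,\ Ax\le b\},\tag{1}$$

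*both sides being $+\infty$ when the program on the right is infeasible.* Here $A$ is one fixed matrix.

**Lemma 1.** *Assume (H2). For every real $\alpha<v$ and every $q\in Q$, there is a $y\ge0$ with*

$$A(q)^{\mathrm T}y+c>0\qquad\text{and}\qquad -b^{\mathrm T}y>\alpha.\tag{2}$$

**Proof.** Let $y^0$ be the vector given by (H2) at $q$. Then (1) applies to $A=A(q)$, and its right-hand side is at least $v>\alpha$. Hence some $y^1\ge0$ satisfies $A(q)^{\mathrm T}y^1+c\ge0$ and $-b^{\mathrm T}y^1>\alpha$. The vector $y=(1-\theta)y^1+\theta y^0$ satisfies the first inequality of (2) for all $\theta\in(0,1]$, and the second for small $\theta$. □

## 2. Covering the parameter set

Following [1], a *partition* of $Q$ is a family $\{Q_i: i\in I\}$ of nonempty sets with union $Q$; the sets may overlap. It has *radius at most $t$* if each $Q_i$ lies in a closed Euclidean ball of radius $t$.

We recall weak duality. If $(q,x)$ is feasible for $(\mathrm{PL}_Q)$, and $y\ge0$ satisfies $A(q)^{\mathrm T}y+c\ge0$, then

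$$c^{\mathrm T}x\ \ge\ -y^{\mathrm T}A(q)x\ \ge\ -b^{\mathrm T}y.\tag{3}$$

Thus $c^{\mathrm T}x\ge d(Q_i)$ whenever $q\in Q_i$, and so $v\ge\inf_i d(Q_i)$ for every partition.

**Theorem 1.** *Assume (H1) and (H2).*

(a) *For every real $\alpha<v$ there is a $t>0$ such that $d(S)>\alpha$ for each nonempty $S\subset Q$ lying in a ball of radius $t$.*

(b) *If $(\mathrm{PL}_Q)$ is feasible, then $v$ is finite, and for every $\varepsilon>0$ there is a $t_\varepsilon>0$ such that every partition of radius at most $t_\varepsilon$ satisfies*

$$0\le v-\inf_{i\in I}d(Q_i)<\varepsilon.$$

**Proof.** (a) For each $q\in Q$ take $y_q$ from Lemma 1. By continuity of $A$, there is an $r_q>0$ such that

$$A(q')^{\mathrm T}y_q+c>0\qquad\text{for all } q'\in Q \text{ with } \|q'-q\|<3r_q.$$

By compactness, finitely many of the open balls $B(q,r_q)$, say those with $q\in F$, cover $Q$. Put $t=\min_{q\in F}r_q$.

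A set $S$ as in the statement meets $B(q,r_q)$ for some $q\in F$. Its diameter is at most $2t\le 2r_q$, so $S\subset B(q,3r_q)$. Therefore $y_q$ is feasible for $(\mathrm{DPL}_S)$, and $d(S)\ge-b^{\mathrm T}y_q>\alpha$.

(b) Feasibility gives $v<+\infty$. The same covering, with each $y_q$ taken directly from (H2), gives $v\ge\min_{q\in F}(-b^{\mathrm T}y_q)>-\infty$ by (3). Now apply (a) with $\alpha=v-\varepsilon/2$, and use weak duality for the left-hand inequality. □

Finite partitions of radius at most $t_\varepsilon$ are obtained by intersecting $Q$ with the closed cubes of a fine grid. If $Q$ is a polytope, the pieces are polytopes, and the radius is positive unless $Q$ is a single point. So Theorem 1 contains [1, Theorem 2].

Part (a) also covers infeasible problems. There $v=+\infty$, and the dual bounds on small sets exceed any prescribed number.

The following examples explain why the proof uses a fixed level $\alpha$ and a strict inequality.

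**Example 1.** Let $Q=[0,1]$, and minimize $-x$ subject to $qx\le0$, $x\le1$, $x\ge0$. The dual maximizes $-y_2$ subject to $y\ge0$ and $qy_1+y_2\ge1$ for $q\in S$. Hypothesis (H2) holds with $y=(0,2)$. For $0<t\le\frac12$,

$$d([0,2t])=-1=v,\qquad d(\{t\})=0.$$

Hence the dual value on a small ball need not be uniformly close to the value at its center. This matters at step (24) of [1], which passes from continuity for each fixed center to a minimum over centers that change with the radius. In our proof every set is compared with the same level $\alpha$, and the finite subcover supplies the uniformity.

**Example 2.** Let $Q=[1,2]$, and minimize $x_2-x_1$ subject to $q(x_1-x_2)\le0$, $x\ge0$. Then $v=0$. The dual constraints say that $qy=1$ for all $q\in S$. They can be met at each single $q$, but $d(S)=-\infty$ as soon as $S$ has two points. Thus the theorem fails if $>$ is weakened to $\ge$ in (H2).

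## 3. Estimating the radius

The multiplier can also be constructed as a least-squares residual, without appeal to (1). This is a classical way of proving theorems of the alternative; see [9, Section 16] and [5]. Here we keep track of the margin it provides.

Fix a real $\alpha<v$. Let $\Delta$ be the unit simplex of $\mathbb R^{n+1}$, with vertices $e_1,\dots,e_{n+1}$. Write $a_j(q)$ for the $j$th column of $A(q)$, and $(\cdot)_+$ for the componentwise positive part. Define

$$M(q)=\begin{pmatrix}A(q)&-b\\ c^{\mathrm T}&-\alpha\end{pmatrix},\qquad \sigma=\min_{q\in Q,\ z\in\Delta}\|(M(q)z)_+\|.$$

The minimum is attained under (H1).

**Theorem 2.** *Assume (H1) and (H2), and let $\alpha<v$ be real. Then $\sigma>0$. Moreover, $d(S)>\alpha$ whenever $\bar q\in S\subset Q$ and*

$$\|a_j(q)-a_j(\bar q)\|\le\sigma/2\qquad\forall q\in S,\quad j=1,\dots,n.\tag{4}$$

**Proof.** Suppose that $\sigma=0$. Then some $q\in Q$ and $(x,s)\in\Delta$ satisfy $A(q)x\le sb$ and $c^{\mathrm T}x\le s\alpha$. If $s>0$, then $(q,x/s)$ is feasible with cost at most $\alpha<v$, which is impossible. If $s=0$, then $x\ne0$, and the vector $y$ of (H2) gives the contradiction

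$$0<(A(q)^{\mathrm T}y+c)^{\mathrm T}x=y^{\mathrm T}A(q)x+c^{\mathrm T}x\le0.$$

Hence $\sigma>0$.

Let $\bar z$ minimize the differentiable function $\frac12\|(M(\bar q)z)_+\|^2$ on $\Delta$, and put $w=(M(\bar q)\bar z)_+$. Then $w\ge0$ and $\|w\|\ge\sigma$. The gradient at $\bar z$ is $M(\bar q)^{\mathrm T}w$, and the derivative in each direction $e_j-\bar z$ is nonnegative. Thus

$$w^{\mathrm T}M(\bar q)e_j\ \ge\ w^{\mathrm T}M(\bar q)\bar z=\|w\|^2\ \ge\ \sigma\|w\|,\qquad j=1,\dots,n+1.$$

By (4) and the Cauchy–Schwarz inequality, $w^{\mathrm T}M(q)e_j\ge\sigma\|w\|/2>0$ for all $q\in S$ and all $j$.

Write $w=(u,\eta)$ with $u\in\mathbb R^m$. Neither this lower bound nor the last row of $M(q)$ depends on $q$. So for one sufficiently small $\delta>0$,

$$A(q)^{\mathrm T}u+(\eta+\delta)c>0\quad\forall q\in S,\qquad -b^{\mathrm T}u-(\eta+\delta)\alpha>0.$$

Therefore $y=u/(\eta+\delta)$ is feasible for $(\mathrm{DPL}_S)$ and has value greater than $\alpha$. □

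**Remark.** Since $A$ is uniformly continuous on $Q$, condition (4) holds for all sets of small enough diameter. This proves Theorem 1(a) again, using calculus alone. If the columns of $A$ are Lipschitz with constant $K>0$, one may take $t=\sigma/(4K)$. Computing $\sigma$ is itself a global optimization problem, so the formula is an estimate rather than an algorithm.

## References

[1] A. Ben-Tal, G. Eiger and V. Gershovitz, "Global minimization by reducing the duality gap," *Mathematical Programming* 63 (1994) 193–212.

[2] D. Bertsimas and C. Caramanis, "Finite adaptability in multistage linear optimization," *IEEE Transactions on Automatic Control* 55 (2010) 2751–2766.

[3] D. Bertsimas and J.N. Tsitsiklis, *Introduction to Linear Optimization* (Athena Scientific, Belmont, MA, 1997).

[4] P.-A. Bliman, "An existence result for polynomial solutions of parameter-dependent LMIs," *Systems & Control Letters* 51 (2004) 165–169.

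[5] A. Dax, "An elementary proof of Farkas' lemma," *SIAM Review* 39 (1997) 503–507.

[6] M. Dür, "Dual bounding procedures lead to convergent branch-and-bound algorithms," *Mathematical Programming* 91 (2001) 117–125.

[7] M. Dür and R. Horst, "Lagrange duality and partitioning techniques in nonconvex global optimization," *Journal of Optimization Theory and Applications* 95 (1997) 347–369.

[8] S. Kedad-Sidhoum, A. Medvedev and F. Meunier, "Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability," arXiv:2305.05399 (2023).

[9] J. von Neumann and O. Morgenstern, *Theory of Games and Economic Behavior* (Princeton University Press, Princeton, NJ, 1944).

[10] "Reducing the duality gap in partially convex programming," conference abstract, Report CONF-9408161, OSTI ID 35919 (1994).

[11] Z. Rezaei, N. Wei and E. Han, "Scalable finite adaptability via polyhedral partition and learning," arXiv:2606.06927 (2026).

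[12] N.V. Thoai, "Convergence and application of a decomposition method using duality bounds for nonconvex global optimization," *Journal of Optimization Theory and Applications* 113 (2002) 165–193.

[13] H. Tuy, "On solving nonconvex optimization problems by reducing the duality gap," *Journal of Global Optimization* 32 (2005) 349–365.
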